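# Testing Two Forecasters When One Cannot Be Tested

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of forecasters who announce, in each period, a distribution for the next outcome. Forecasts and true conditional distributions belong to a given closed set $K$ of densities. False experts randomize independently and do not see each other's reports. When $K$ is convex but not compact in total variation, we construct a test that a true expert passes almost surely, whatever his rivals do. For any strategies of the false experts, almost surely at most one of them passes, except on a category one set of true processes. If $K$ is also weakly compact, as with uniformly bounded densities on an interval, a lone false expert can manipulate every Borel test that passes the truth. In that case the second forecaster is what makes testing possible. We also classify all closed $K$. One forecaster can be tested exactly when $K$ is not both convex and weakly compact. Any finite number greater than one can be tested exactly when $K$ is not both convex and compact.

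# 1 Introduction

A client who cannot judge a forecaster's model may ask for a second opinion. This is plainly useful if one of the two forecasters knows the truth. We ask whether it is useful when neither may know anything.

The question arises because a single forecaster is very hard to test. Foster and Vohra (1998) showed that an ignorant forecaster who randomizes can be calibrated on every binary sequence. Sandroni (2003), Vovk and Shafer (2005), Olszewski and Sandroni (2008) and Shmaya (2008) extended this result, eventually to all Borel tests of sequential forecasts of finitely many outcomes that pass the truth. The non-manipulable tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009a) require the forecaster to submit an entire theory in advance.

Feinberg and Stewart (2007, 2008) proposed testing several forecasters together. Their cross-calibration test passes a true expert and typically fails a false expert who faces one. Al-Najjar and Weinstein (2008) also obtained a positive result when a true expert is present. For the case with no true expert, Feinberg and Stewart gave a strict version of their test that independent false experts cannot jointly manipulate, but this version fails some true experts. Olszewski and Sandroni (2009b) then showed that, with finitely many outcomes, independent false experts can jointly manipulate a broad class of comparative tests that pass the truth. These results suggest that a rival helps only if he is informed, or if some true experts are sacrificed.

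We show that this conclusion depends on the compactness of the set of possible forecasts, and that it is reversed in familiar forecasting problems.

Suppose that in each period a borrower arrives whose credit percentile $w$ is uniform on $[0,1]$. Beforehand, each forecaster submits a function $f(w)$ giving the probability of default. The tester then sees $w$ and whether the borrower defaults. The true function is an arbitrary measurable one and may change with the history of outcomes. In this problem a single false expert can manipulate every test that passes the truth. Yet there is a test that passes every true expert, regardless of his rival's conduct, and that two independent false experts cannot jointly manipulate. The same holds for forecasts of a variable in $[0,1]$ whose density is bounded by a given constant greater than one.

More generally, let $K$ be any closed set of densities describing the admissible one-period distributions. For forecasters who randomize independently and do not see each other's reports, Theorem 2 gives the following classification.

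| The set $K$ | One forecaster | Finitely many, at least two |
|---|---|---|
| Convex and compact | manipulable | manipulable |
| Convex and weakly compact, but not compact | manipulable | **testable** |
| Any other closed set | testable | testable |

"Manipulable" means that, in any Borel test, false experts can pass under every true process with nearly the probability guaranteed to a true expert. "Testable" means that some test of finite length passes a true expert with probability close to one, while any profile of false experts is likely to be exposed under some true process. The classical model lies in the first row and the two examples above lie in the second. Enlarging the group beyond two never changes the answer.

The test behind the second row makes two kinds of checks. The first, in the spirit of cross-calibration, scores each forecaster on an event that his rival considers more likely than he does. The two scores add up to the distance between the forecasts, so two forecasters who pass must nearly agree on average. But forecasters who randomize independently and nearly agree are nearly predictable. The second check scores each forecast $p$ against an alternative $F(p)$, where $F$ is a Lipschitz map of $K$ into itself. A predictable forecaster is safe from this check only near a fixed point of $F$. By a theorem of Lin and Sternfeld (1985), a closed convex set that is not compact carries a Lipschitz map that moves every point by at least a fixed positive distance. We use such a map and call the result the *displacement test*. A lone forecaster escapes the second check by randomizing over forecasts that lie far apart. The first check denies this option to a pair.

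This reasoning exposes false experts with some fixed probability. Raising that probability to one takes a further argument, because the forecasters are no longer independent once we condition on their having survived. We show that their surviving randomizations lie in a slightly larger set that always contains a sizable product set, which Nature can then attack. Consequently $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods suffice for error probability $\varepsilon$, with a constant that depends on $K$ and the number of forecasters but not on their strategies.

There are two limits to the result. In the second row of the table, any one false expert can tailor his strategy to those of the others and pass, so the tester cannot hope to reject them all. Also, false experts who share a random seed can act as one forecaster, and Feinberg and Stewart (2007, Proposition 4) showed that one published precise forecast can transmit such a seed. We therefore keep forecasts confidential. The classification also holds for published forecasts if the true process may react to them (Proposition 5).

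Several ingredients come from earlier work. The vulnerability of predictable forecasters goes back to Oakes (1985). Kakade and Foster (2008) linked deterministic forecasting to fixed points, and Foster and Hart (2021) developed the distinction between minimax and fixed-point forecasting procedures. The roles of convexity and compactness for a single expert appear in Babaioff et al. (2011) and Sandroni and Shmaya (2014), and Pomatto (2021) characterized the testable paradigms when a single expert submits a whole theory. Barreras and Riascos (2019) screen two experts with a contract, but rely on each false expert's fear that his rival is informed. Our main contribution is the displacement test. We know of no earlier setting in which every test of one forecaster is manipulable, while adding an uninformed rival permits a non-manipulable test that passes every true expert.

# 2 The Displacement Test

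Let $Z$ be a Polish space of outcomes with a Borel probability measure $\lambda$. We identify a distribution that is absolutely continuous with respect to $\lambda$ with its density in $L^1(\lambda)$. The total variation distance is

$$
d(p,q)=\sup_E|p(E)-q(E)|=\tfrac12\|p-q\|_1=q(\{q>p\})-p(\{q>p\}). \tag{1}
$$

Throughout, $K$ is a nonempty set of densities that is closed in this metric. "Compact" refers to $d$, and "weakly compact" to the weak topology of $L^1(\lambda)$. By the Dunford–Pettis theorem, a closed convex $K$ is weakly compact if and only if it is uniformly integrable, that is, $\sup_{p\in K}p(E)\to0$ as $\lambda(E)\to0$. Since $L^1(\lambda)$ is separable, we may fix versions of the densities for which $(p,z)\mapsto p(z)$ is Borel.

Each of the following sets is closed, convex and weakly compact, but not compact.

1. The distributions on $[0,1]\times\{0,1\}$ with uniform first marginal. Here $\lambda$ is the product of Lebesgue measure and a fair coin, and all densities are at most $2$. This is the lending example.
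2. The Lebesgue densities on $[0,1]$ bounded by a constant $c>1$.
3. The distributions whose relative entropy with respect to an atomless benchmark $\lambda$ is at most a constant $c>0$.

Uniform integrability follows from the bound on the densities or on the entropy. Compactness fails because each set contains densities $1+\theta r_1,1+\theta r_2,\dots$, where $\theta>0$ and the $r_n$ are independent fair signs under $\lambda$. These densities are at distance $\theta/2$ from one another.

Write $z^t=(z_1,\dots,z_t)$. A *theory* is a sequence $P=(P_t)_{t\ge1}$ of Borel maps $P_t:Z^{t-1}\to K$. Under $P$, the outcome $z_t$ has conditional distribution $P_t(z^{t-1})$. The law of $z^t$ is then absolutely continuous with respect to $\lambda^t$, so we identify theories that agree almost everywhere. The space of theories is complete in the metric

$$
\sum_{t\ge1}2^{-t}\int d(P_t,Q_t)\,d\lambda^{t-1}.
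$$

A set of theories is *category one* if it is a countable union of nowhere dense sets. By induction on $t$, the total variation distance between the laws of $z^t$ under $P$ and $Q$ is at most

$$
\sum_{s\le t}\mathbb E_P\,d(P_s,Q_s), \tag{2}
$$

which tends to zero as $Q\to P$.

There are $M$ forecasters. In period $t$ each forecaster $i$ sees $z^{t-1}$ and gives the tester a forecast $p_t^i\in K$. A *strategy* is a sequence of Borel maps $\sigma_t^i:[0,1]\times Z^{t-1}\to K$, whose first argument is a private seed. The seeds are uniform, mutually independent, and independent of the outcomes. A *true expert* reports $p_t^i=P_t(z^{t-1})$, where $P$ is the true theory. A *false expert* uses a strategy that does not depend on $P$. False experts know the test and may choose their strategies together.

A *test* assigns to each forecaster a Borel subset of $(K^M\times Z)^\infty$ on which he passes. Thus it uses only the outcomes and the one-period forecasts made along the realized history. It is *finite* if it depends on a fixed finite number of periods. It has *Type I error at most $\varepsilon$* if, for every theory, every $i$ and all strategies of the others, a true expert in position $i$ passes with probability at least $1-\varepsilon$.

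We call $(K,M)$ *testable* if for every $\varepsilon>0$ there is a finite test with Type I error at most $\varepsilon$ such that, for every strategy profile, there is a theory under which all forecasters pass together with probability at most $\varepsilon$.

We call $(K,M)$ *manipulable* if for every $\varepsilon\ge0$, every test with Type I error at most $\varepsilon$ and every $\delta>0$, there is a strategy profile with which each forecaster passes with probability at least $1-\varepsilon-\delta$ under every theory. The two properties are mutually exclusive. When $Z$ is finite and $K$ contains all distributions, passing under every theory is equivalent to the usual requirement of passing on every realization.

**For the rest of this section and in Sections 3 and 4, $M\ge2$ and $K$ is convex but not compact.** Being complete, $K$ is not totally bounded. We use the following result.

**Theorem (Lin and Sternfeld, 1985).** *If a convex subset $C$ of a normed space is not totally bounded, there is a Lipschitz map $F:C\to C$ with $\inf_{x\in C}\|x-F(x)\|>0$.*

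Fix $F:K\to K$, $L\ge1$ and $\alpha\in(0,1]$ such that

$$
d(F(p),F(q))\le L\,d(p,q)\quad\text{and}\quad d(p,F(p))\ge\alpha\qquad\text{for all }p,q\in K. \tag{3}
$$

Put

$$
\beta=\frac{\alpha}{2+12L},\qquad \kappa=\frac{\alpha}{2+2L}.
$$

After receiving the forecasts for period $t$, the tester forms the events

$$
E_t^{ii}=\{F(p_t^i)>p_t^i\},\qquad\text{and, for }i<j,\qquad E_t^{ij}=\{p_t^j>p_t^i\},\quad E_t^{ji}=Z\setminus E_t^{ij}.
$$

Forecaster $i$ receives the $M$ scores

$$
s_t^{ij}=\mathbb 1\{z_t\in E_t^{ij}\}-p_t^i(E_t^{ij}),\qquad j=1,\dots,M.
$$

The scores have two properties. First, by (1), for every outcome and all $i\ne j$,

$$
s_t^{ij}+s_t^{ji}=d(p_t^i,p_t^j). \tag{4}
$$

Second, by (1) and (3), if the forecasts are held fixed and $z_t$ has distribution $x$, then

$$
\mathbb E\,s_t^{ii}\ge\alpha-d\big(x,F(p_t^i)\big). \tag{5}
$$

Divide time into consecutive blocks $J_1,J_2,\dots$, and let $\bar s_k^{ij}$ be the average of $s_t^{ij}$ over $J_k$. Forecaster $i$ is *flagged* in block $k$ if $\bar s_k^{ij}>\beta$ for some $j$, possibly $j=i$.

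In the *infinite displacement test*, block $k$ has length $k$, and a forecaster fails if he is flagged infinitely often.

In the *finite displacement test* with parameter $\varepsilon\in(0,1)$, let

$$
R=\binom M2,\qquad N=\left\lceil\frac{9R^2}{\kappa\varepsilon^2}\right\rceil,\qquad n=\left\lceil\frac2{\beta^2}\ln\frac{MRN}{\varepsilon}\right\rceil. \tag{6}
$$

There are $RN$ blocks of length $n$, and a forecaster fails if he is ever flagged. For fixed $K$ and $M$, this test lasts $O(\varepsilon^{-2}\log(1/\varepsilon))$ periods as $\varepsilon\to0$.

# 3 A True Expert

The rivals influence the events on which a forecaster is scored, but they cannot use this influence to harm a true expert. The test also tolerates small inaccuracies. In the lending example, an expert may therefore report a step function with rational values that approximates the truth.

**Proposition 1.** *Let $P$ be the true theory, and suppose that $d(p_t^i,P_t)\le\beta/2$ in every period. Whatever strategies the others use, forecaster $i$ passes the infinite displacement test with probability one, and the finite displacement test with probability at least $1-\varepsilon$.*

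**Proof.** Condition on all seeds and on $z^{t-1}$. Then $E_t^{ij}$ is fixed, $s_t^{ij}$ takes values in an interval of length one, and its mean is $P_t(E_t^{ij})-p_t^i(E_t^{ij})\le\beta/2$. The Azuma–Hoeffding inequality and a union bound over $j$ give

$$
\Pr(i\text{ is flagged in block }k)\le M\exp\left(-|J_k|\beta^2/2\right). \tag{7}
$$

When $|J_k|=k$ these bounds are summable, and the Borel–Cantelli lemma applies. In the finite test their sum is at most $\varepsilon$ by (6). ■

# 4 False Experts: The Non-Manipulability of the Displacement Test

The tester does not know whether a true expert is present, so the same test must work in both cases.

## 4.1 Facing a True Expert

We first show that the displacement test retains the property that Feinberg and Stewart established for cross-calibration.

**Proposition 2.** *Fix a strategy of a false expert $i$, and let forecaster $j$ be a true expert. Outside a category one set of theories, $i$ fails the infinite displacement test with probability one, whatever strategies the remaining forecasters use.*

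**Proof.** Let $C_k(P)$ be the event that the average of $d(p_t^i,P_t)$ over $J_k$ exceeds $2\beta$. On this event, (4) implies that $i$ or $j$ is flagged. By Proposition 1, $j$ is almost surely flagged only finitely often. It therefore suffices to show that, outside a category one set, $C_k(P)$ almost surely occurs infinitely often. This holds on $\bigcap_mG_m$, where

$$
G_m=\{P:\ \Pr\nolimits_P(C_k(P))>1-1/m\text{ for some }k\ge m\}.
$$

We show that each $G_m$ is open and dense.

Suppose that $Q\to P$. By (2), the laws of the outcomes through block $k$ converge in total variation. Moreover, $d(p_t^i,Q_t)\to d(p_t^i,P_t)$ in probability under $P$. Since $C_k$ is defined by a strict inequality, $\liminf\Pr_Q(C_k(Q))\ge\Pr_P(C_k(P))$. Hence $G_m$ is open.

For density, take any theory and any $q\in K$. In each period $t\in J_k$, replace the theory by a constant $x_t$ drawn independently and uniformly from $\{q,F(q)\}$. By the triangle inequality, the conditional mean of $d(p_t^i,x_t)$, given the seed and all earlier draws and outcomes, is at least $\alpha/2>2\beta$. By the Azuma–Hoeffding inequality, the average distance over $J_k$ exceeds $2\beta$ with probability tending to one as $k\to\infty$. For each large $k$, some realization of the draws therefore gives a theory in $G_m$. These theories converge to the original one, since they differ from it only on $J_k$. ■

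## 4.2 No True Expert

We now come to the main result.

**Theorem 1.** *Let $K$ be closed and convex but not compact, and fix any strategy profile of $M\ge2$ false experts.*

*(a) There is a theory under which the probability that two or more of them pass the finite displacement test is at most $\varepsilon$.*

*(b) Outside a category one set of theories, the probability that two or more of them pass the infinite displacement test is zero.*

**Proof.** Both parts rest on the following lemma, which holds for arbitrary block lengths.

**Lemma 1.** *Fix $i\ne j$ and positive integers $m$ and $N$. Any theory can be modified, on blocks $m,\dots,m+N-1$ only, so that*

$$
\Pr(\text{neither }i\text{ nor }j\text{ is flagged in any of these blocks})\le\frac3{\sqrt{\kappa N}}.
$$

**Proof of Lemma 1.** Let $p_t(u)$ and $q_t(v)$ be the forecasts of $i$ and $j$ when their seeds are $u$ and $v$. We suppress the dependence on past outcomes. Given the outcomes, define for every pair of seeds

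$$
d_l(u,v)=\frac1{|J_l|}\sum_{t\in J_l}d\big(p_t(u),q_t(v)\big),
$$

and let $s_l(u)$ be the value of $\bar s_l^{ii}$ when $i$ has seed $u$. For $k\ge m$, define

$$
\begin{aligned}
S_k&=\{(u,v):\ s_l(u)\le\beta\text{ and }d_l(u,v)\le2\beta\text{ for all }m\le l<k\},\\
S_k'&=\{(u,v):\ s_l(u)\le\beta\text{ and }d_l(u,v)\le6\beta\text{ for all }m\le l<k\}.
\end{aligned}
$$

These subsets of $[0,1]^2$ decrease with $k$ and are determined by the outcomes before block $k$. Write $|\cdot|$ for the Lebesgue measure of a set of seeds. By (4), if neither forecaster is flagged, their seeds lie in $S_{m+N}$. Since the seeds are independent of the outcomes, the probability in the lemma is at most $\mathbb E|S_{m+N}|$.

We define the theory block by block. Fix the outcomes before block $k$. If $|S_k|=0$, leave the theory unchanged in that block. Otherwise let $w=|S_k|$ and proceed in two steps.

*Step 1: finding a product set.* For $(u_0,v_0)\in S_k$, consider the sections

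$$
A=\{u:(u,v_0)\in S_k\},\qquad B=\{v:(u_0,v)\in S_k\}.
$$

By Fubini's theorem, the points of $S_k$ with $|A|<w/3$ have measure at most $w/3$, and so do those with $|B|<w/3$. Hence the points with

$$
|A|\ge w/3\quad\text{and}\quad|B|\ge w/3 \tag{8}
$$

have positive measure. Choose one. The choice can be made Borel in the outcome history, because a Borel set whose nonempty sections all have positive measure admits a Borel selector (Kechris, 1995, Section 18).

Let $u\in A$, $v\in B$ and $m\le l<k$. Then $s_l(u)\le\beta$, and the triangle inequality gives

$$
d_l(u,v)\le d_l(u,v_0)+d_l(u_0,v_0)+d_l(u_0,v)\le6\beta.
$$

Therefore

$$
A\times B\subset S_k'. \tag{9}
$$

*Step 2: attacking the product set.* In each period $t\in J_k$, set

$$
P_t=\frac1{|B|}\int_BF\big(q_t(v)\big)\,dv.
$$

This Bochner integral belongs to $K$ because $K$ is closed and convex. It is a Borel function of past outcomes and does not depend on the realized seeds. By (5), convexity of the norm, and (3), the score of forecaster $i$ with seed $u$ satisfies

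$$
\mathbb E\big[s_t^{ii}(u)\mid z^{t-1}\big]\ge\alpha-\frac L{|B|}\int_Bd\big(p_t(u),q_t(v)\big)\,dv. \tag{10}
$$

Let $Y(u,v)=s_k(u)+L\,d_k(u,v)$, and let $\mathbb E_k$ denote expectation given the outcomes before block $k$. Averaging (10) over $u\in A$ and $t\in J_k$ yields

$$
\mathbb E_k\left[\frac1{|A||B|}\int_{A\times B}Y\,du\,dv\right]\ge\alpha. \tag{11}
$$

We have $Y\le1+L$ everywhere, and $Y\le(1+6L)\beta=\alpha/2$ on $S_{k+1}'$. Let $\phi$ be the fraction of $A\times B$ lying outside $S_{k+1}'$. Then (11) gives $\alpha\le\alpha/2+(1+L)\mathbb E_k\phi$, that is, $\mathbb E_k\phi\ge\kappa$. By (8) and (9),

$$
\mathbb E_k\big[\,|S_k'|-|S_{k+1}'|\,\big]\ge\frac\kappa9|S_k|^2. \tag{12}
$$

Inequality (12) also holds when $|S_k|=0$. Take expectations and sum over the $N$ blocks. Since $S_k$ decreases, Jensen's inequality gives

$$
1\ge\frac\kappa9\sum_{k=m}^{m+N-1}\mathbb E\big[|S_k|^2\big]\ge\frac{\kappa N}9\big(\mathbb E|S_{m+N}|\big)^2,
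$$

which proves the lemma. ■

For part (a), assign $N$ consecutive blocks to each of the $R$ pairs of forecasters, and apply Lemma 1 to these groups of blocks in chronological order. Later modifications do not affect the probabilities of earlier events. Each pair then passes with probability at most $3/\sqrt{\kappa N}\le\varepsilon/R$. A union bound proves (a).

For part (b), fix a pair and let $U_k$ be the event that neither member is flagged in block $k$. For positive integers $m$ and $r$, let

$$
G_{m,r}=\{P:\ \Pr\nolimits_P(U_m\cap\dots\cap U_{m'})<1/r\text{ for some }m'\ge m\}.
$$

Each event in this definition depends only on the seeds and finitely many outcomes, so $G_{m,r}$ is open by (2). It is dense because Lemma 1 can be applied with $N$ large and with an arbitrarily late starting block. Thus the complement of $\bigcap_{m,r}G_{m,r}$ is category one. For $P$ in the intersection, $\Pr_P(\bigcap_{k\ge m}U_k)=0$ for every $m$, so the pair passes with probability zero. There are finitely many pairs, and (b) follows. ■

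Part (b) survives a good deal of correlation. Since its conclusion concerns a null event, it holds whenever the joint law of the seeds is absolutely continuous with respect to the product law. It also holds if the false experts share, before the test begins, a random signal with countably many values: apply the theorem to each value and take the union of the exceptional sets.

# 5 The Number of Forecasters

We return to an arbitrary nonempty closed set $K$ of densities. It remains to determine when a second forecaster is unnecessary and when he is of no use.

## 5.1 When One Forecaster Is Enough

The next proposition uses two known devices for testing a single expert: separating him from a mixture he is not allowed to report, and scoring him on a tail event he considers unlikely. Compare the examples in Sandroni and Shmaya (2014).

**Proposition 3.** *If $K$ is not convex, or is not weakly compact, then $(K,M)$ is testable for every $M\ge1$.*

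**Proof.** We first find a number $\gamma>0$, a countable set $X\subset K$, and events $E(p)$, jointly Borel in $(p,z)$, with the following property. For every Borel probability $\mu$ on $K$, some $x\in X$ satisfies

$$
\int\big[x(E(p))-p(E(p))\big]\,\mu(dp)\ge\gamma. \tag{13}
$$

Suppose that $K$ is not convex. Since it is closed, it contains points $x_0,x_1$ whose midpoint $q$ lies at a distance $\gamma>0$ from $K$. Let $X=\{x_0,x_1\}$ and $E(p)=\{q>p\}$. By (1), inequality (13) holds with $q$ in place of $x$. It therefore holds for $x_0$ or for $x_1$.

Suppose instead that $K$ is convex but not weakly compact, and hence not uniformly integrable. There are $\gamma>0$, points $x_n\in K$ and Borel sets $B_n$ with $\lambda(B_n)\le2^{-n}$ and $x_n(B_n)\ge4\gamma$. Let $X=\{x_1,x_2,\dots\}$ and $C_n=\bigcup_{l\ge n}B_l$. For $p\in K$, let $n(p)$ be the first $n$ with $p(C_n)\le\gamma$, which exists by absolute continuity. Put $E(p)=C_{n(p)}$. Given $\mu$, choose $n$ with $\mu\{p:n(p)\le n\}\ge1/2$. The left side of (13) at $x_n$ is then at least $2\gamma-\gamma$.

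Now give a single forecaster the score $\mathbb 1\{z_t\in E(p_t)\}-p_t(E(p_t))$. Use $N$ blocks, and fail him if his average score in some block exceeds $\gamma/2$.

Fix his strategy, and let $A_k$ be the set of seeds that survive the blocks before $k$, given the outcomes. If $|A_k|>0$, then in each period of block $k$ let $P_t$ be the first $x\in X$ satisfying (13), where $\mu$ is the law of his current forecast for a seed uniform on $A_k$. Otherwise let $P_t$ be a fixed element of $X$. This defines a theory. When $|A_k|>0$, the block score, averaged over $A_k$, has conditional mean at least $\gamma$. Scores are at most one, and survivors score at most $\gamma/2$. Hence the expected fraction of $A_k$ eliminated in the block is at least $\gamma/2$, and the forecaster passes with probability at most $(1-\gamma/2)^N$.

Choose $N$ to make this at most $\varepsilon$. As in (7), sufficiently long blocks make the Type I error at most $\varepsilon$. For $M>1$, apply this test to each forecaster separately. ■

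## 5.2 When False Experts Can Manipulate

The converse extends the manipulation theorems for finitely many outcomes. The minimax argument follows Sandroni (2003) and Vovk and Shafer (2005). The use of a fixed point to keep several false experts independent is due to Olszewski and Sandroni (2009b). Infinite Borel tests are handled by capacitability, which Vovk (2009) used for binary forecasts.

**Proposition 4.** *Let $K$ be convex. If $K$ is weakly compact, then $(K,1)$ is manipulable. If $K$ is compact, then $(K,M)$ is manipulable for every $M$.*

**Proof.** Fix a test with Type I error at most $\varepsilon$, and let $\eta=\delta/2$. The false experts will report only elements of a countable set $D$ that is dense in $K$ for the metric $d$. Give $D$ the discrete topology, and let $H$ be the Polish space of finite histories $\bigcup_{t\ge0}(D^M\times Z)^t$.

**Lemma 2.** *For each $i$ there is a Borel function $V_i:H\to[0,1]$ such that:*

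*(i) $V_i(\varnothing)\le\varepsilon+\eta$;*

*(ii) $\int V_i(h,a,z)\,a^i(dz)\le V_i(h)$ for every $h\in H$ and $a\in D^M$;*

*(iii) along every play in $(D^M\times Z)^\infty$ on which $i$ fails, $V_i$ is eventually equal to one.*

**Proof of Lemma 2.** We use the theorem of Maitra, Purves and Sudderth (1992). A Borel gambling house on a Polish space specifies at each state a nonempty set of available distributions for the next state, with a Borel graph. Fix an initial state. For an analytic set $C$ of sequences of states, let $\mathcal M(C)$ be the supremum of its probability over measurable strategies for selecting available distributions. The theorem states that

$$
\mathcal M(C)=\inf_\tau\mathcal M(\{\tau<\infty\}),
$$

where $\tau$ ranges over Borel stopping times with $C\subset\{\tau<\infty\}$.

Take $H$ as the state space and the empty history as the initial state. At $h$, make available for each $a\in D^M$ the law of $(h,a,z)$ with $z\sim a^i$. The graph of this house is a countable union of graphs of Borel maps. Let $C$ be the Borel set of state sequences corresponding to plays on which $i$ fails.

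A measurable gambling strategy chooses $a_t\in D^M$ as a universally measurable function of $z^{t-1}$. Changing these functions on $\lambda^{t-1}$-null sets makes them Borel without changing the law of play. Their $i$th coordinates then form a theory that $i$ reports truthfully, and the other coordinates are strategies for his rivals. Hence $\mathcal M(C)\le\varepsilon$. Choose a Borel stopping time $\tau$ that is finite on $C$ and satisfies $\mathcal M(\{\tau<\infty\})\le\varepsilon+\eta$.

Let $W_0(h)$ be the indicator that $\tau$ has occurred by the end of $h$, and define

$$
W_{n+1}(h)=\sup_{a\in D^M}\int W_n(h,a,z)\,a^i(dz).
$$

These functions are Borel and increase with $n$. Choosing at each step the first $a$ that nearly attains the supremum gives a Borel strategy under which $\tau\le n$ with probability arbitrarily close to $W_n(\varnothing)$. Thus $W_n(\varnothing)\le\varepsilon+\eta$. The limit $V_i=\lim_nW_n$ satisfies (i), satisfies (ii) by monotone convergence, and satisfies (iii) because $V_i\ge W_0$. ■

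Call a distribution on $D^M$ *simple* if it is a product of $M$ finitely supported distributions with rational weights. There are countably many simple distributions. The compactness assumptions enter only through the next lemma.

**Lemma 3.** *Assume either hypothesis of the proposition. Let $v_i:D^M\times Z\to[0,1]$ be Borel functions and $c_i$ numbers with $\int v_i(a,z)\,a^i(dz)\le c_i$ for all $a$ and $i$. For every $\xi>0$ there is a simple $\mu$ such that*

$$
\sum_a\mu(a)\int v_i(a,z)\,x(dz)\le c_i+\xi\qquad\text{for all }x\in K\text{ and all }i. \tag{14}
$$

**Proof of Lemma 3.** Put $g_i(a,x)=\int v_i(a,z)\,x(dz)$, and write $g_i(\mu,x)$ for its average under $\mu$. As a function of $x$, it is affine, weakly continuous, and $1$-Lipschitz for $d$. In particular,

$$
g_i(a,x)\le c_i+d(a^i,x). \tag{15}
$$

Suppose that $M=1$ and $K$ is weakly compact. The sets $\{x\in K:g_1(a,x)<c_1+\xi/2\}$, for $a\in D$, are relatively weakly open. By (15) they cover $K$. Take a finite subcover, indexed by $D_0$. Apply the minimax theorem to the simplex on $D_0$ and the compact convex set $\{(g_1(a,x))_{a\in D_0}:x\in K\}$. It gives a distribution $\mu$ on $D_0$ with $g_1(\mu,x)\le c_1+\xi/2$ for every $x\in K$.

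Suppose that $K$ is compact, and let $D_0\subset D$ be a finite $\xi/4$-net of $K$. Consider a finite game with $M$ forecasters and $M$ opponents. Forecaster $i$ chooses $a^i\in D_0$ to minimize $g_i(a,x_i)$, and opponent $i$ chooses $x_i\in D_0$ to maximize it. Take a mixed Nash equilibrium. Let $\mu$ be the product of the forecasters' strategies, and let $\bar x_i\in K$ be the mean of opponent $i$'s strategy. Forecaster $i$ could choose a point within $\xi/4$ of $\bar x_i$, so (15) implies $g_i(\mu,\bar x_i)\le c_i+\xi/4$. Since the opponent is optimizing, $g_i(\mu,x)\le c_i+\xi/4$ for every $x\in D_0$. Hence $g_i(\mu,x)\le c_i+\xi/2$ for every $x\in K$.

In both cases, a sufficiently small change in the weights of the factors makes them rational and gives (14). ■

We now define simple distributions $\mu_t(z^{t-1})$ recursively. Fix $z^{t-1}$. Let $h$ be the random history with these outcomes whose forecast profiles are drawn independently from $\mu_s(z^{s-1})$, for $s<t$. Let $c_i$ be the average of $V_i(h)$ over these draws, and let $v_i(a,z)$ be the average of $V_i(h,a,z)$. By Lemma 2(ii), Lemma 3 applies. Let $\mu_t(z^{t-1})$ be the first simple distribution satisfying (14) with $\xi=\eta2^{-t}$. It suffices to check (14) for $x\in D$, so this choice is Borel.

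In period $t$, forecaster $i$ draws from the $i$th factor of $\mu_t(z^{t-1})$, using fresh randomness from his own seed. Let $h_t$ be the resulting history. Under any theory $P$, inequality (14) at $x=P_t(z^{t-1})$ gives

$$
\mathbb E\,V_i(h_t)\le\mathbb E\,V_i(h_{t-1})+\eta2^{-t}.
$$

By Lemma 2(i), Lemma 2(iii) and Fatou's lemma,

$$
\Pr(i\text{ fails})\le\liminf_t\mathbb E\,V_i(h_t)\le\varepsilon+2\eta=\varepsilon+\delta.\qquad■
$$

## 5.3 The Classification

**Theorem 2.** *Let $K$ be a nonempty closed set of densities.*

*(a) If $K$ is convex and weakly compact, then $(K,1)$ is manipulable. Otherwise it is testable.*

*(b) Let $M\ge2$ be finite. If $K$ is convex and compact, then $(K,M)$ is manipulable. Otherwise it is testable.*

*Thus a second forecaster turns a manipulable problem into a testable one exactly when $K$ is convex and weakly compact but not compact.*

**Proof.** Proposition 4 gives both claims of manipulability. Proposition 3 gives testability in (a), and in (b) when $K$ is not convex. When $K$ is convex but not compact, testability in (b) follows from Proposition 1 and Theorem 1(a). ■

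Proposition 4 also explains the two limits mentioned in the introduction. Let $K$ be convex and weakly compact, and consider any test of $M$ forecasters with no Type I error.

First, fix the strategies of everyone except $i$. Define a test of $i$ alone that accepts his forecasts and the outcomes if the original test passes him for almost all seeds of his rivals. By Fubini's theorem this test is Borel and has no Type I error. Hence $i$ has a strategy that passes with probability at least $1-\delta$ under every theory. So "two or more" cannot be replaced by "one or more" in Theorem 1(b).

Second, define a test of one forecaster that passes him if $M$ identical copies of his forecasts would all pass the original test. This test also has no Type I error, so false experts with a common seed can all pass with probability at least $1-\delta$. The infinite displacement test ignores the first period's scores. If forecasts were published, the false experts could therefore share a seed in that period, as in Proposition 4 of Feinberg and Stewart (2007).

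Such a seed helps them only because the true process cannot depend on it. Our last result shows that publication is harmless when the process can react to what is published.

**Proposition 5.** *Suppose that forecasts are published at the end of each period, that forecasters randomize independently given the public history, and that theories may condition on the public history. With testability and manipulability defined for these strategies and theories, Theorem 2 remains true.*

**Proof.** The Type I bounds hold as before, now conditioning on the public history and the current forecasts.

For the finite displacement test, fix a pair $i,j$. During the blocks assigned to this pair, let $P_t$ be the conditional mean of $F(p_t^j)$ given the public history. The two forecasts are conditionally independent, so (3) and (5) give

$$
\mathbb E\big[s_t^{ii}+L\,d(p_t^i,p_t^j)\mid\text{public history}\big]\ge\alpha.
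$$

The block average of the expression in brackets is always at most $1+L$, and is at most $\alpha/2$ if neither forecaster is flagged. Each block therefore flags one of them with conditional probability at least $\kappa$. The pair survives with probability at most $(1-\kappa)^N\le3/\sqrt{\kappa N}$, and Theorem 1(a) follows as before.

The attack in Proposition 3 still applies to any one forecaster, since his reports are a function of past outcomes and the combined seeds of the group.

For manipulation, Lemma 2 remains valid, since the theories and strategies in its proof are still available. At each public history $h$ of length $t-1$, apply Lemma 3 with $c_i=V_i(h)$, $v_i(a,z)=V_i(h,a,z)$ and $\xi=\eta2^{-t}$, and use the first simple distribution that satisfies (14). Since (14) holds for every $x\in K$, the last two displays in the proof of Proposition 4 hold for theories that depend on $h$. ■
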